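# KL-regularized Policies Can Be Published Privately without Changing Their Action Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

One action drawn from a KL-regularized policy is differentially private (DP), but the guarantee decays with each further draw. Known methods that release the policy itself change how it behaves. We show that this change is avoidable. For linear rewards, one noisy copy of the reward parameter can be published, from which anyone can generate an action on any prompt. Over the noise and the sampling, that action has *exactly* the law of the non-private policy. If the guarantee for one action is $\epsilon_0$-DP, the best guarantee for such a release in dimension $d$ is $\epsilon=\Theta(\epsilon_0\min\{d,\log(\epsilon_0/\delta)\})$, whatever the number of users, prompts and actions. The lower bound follows from a general principle: in high dimension, DP forces smoothness of high order. This principle also relates the form of a regularizer to the privacy it can support. For nonlinear reward models, we show that a factorization norm determines the cost of publication.

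## 1 Introduction

Policies for recommendation, treatment selection and language generation are trained on personal data and then queried by very many people. Differential privacy [Dwork et al., 2006] should cover all of these queries together, and ideally the model weights as well.

Zhang et al. [2025] observed that a KL-regularized policy is an exponential mechanism [McSherry and Talwar, 2007]. A sampled action is therefore private in bandits and in reinforcement learning from human feedback (RLHF), with no change to the policy. For $T$ independent samples their guarantee degrades at least as $\sqrt T$. Some degradation is unavoidable, because enough independent samples reveal the policy. They describe a trade-off: either keep the policy and protect a few actions, or protect the whole policy and accept worse behavior. They also ask how different regularizers relate to different notions of privacy.

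We start from the fact that a user's expected reward depends only on the marginal law of her own action. The dependence between different users' actions is free to be chosen. Can it be chosen so that every marginal is unchanged and the entire policy is private? We answer this question, with matching bounds.

- **Exact publication.** We give an explicit scheme with $\epsilon=4\epsilon_0\log(4\epsilon_0/\delta)$, independent of the dimension and the action set. Its decoder uses five samples from a noisy policy on average (Theorem 1).
- **Optimality.** The rate $\epsilon_0\min\{d,\log(\epsilon_0/\delta)\}$ is achievable and cannot be improved (Theorem 2). The reason is that DP in dimension $2k+1$ controls $k$ derivatives (Lemma 2).
- **Regularizers and privacy notions.** For rules whose probabilities are bounded away from zero, publication with $\epsilon\propto\log^s(1/\delta)$ is possible if and only if the $j$-th derivatives grow at most like $C^j(j!)^s$ (Theorem 3). KL-regularization has $s=1$, while $\chi^2$-regularization cannot have negligible $\delta$.
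- **Nonlinear rewards.** Under Rényi DP, the cost of publication is, up to constants, a Hilbert space factorization norm of the changes that one person can cause (Theorem 4).

## 2 Related works

**Differential privacy through intrinsic randomness.** The closest work is Zhang et al. [2025], which follows Blocki et al. [2012] and Ou et al. [2024] in proving privacy of an unmodified algorithm. Jain et al. [2026] do so for softmax best-of-$N$ selection. The guarantees for sampled actions in these works worsen with the number of samples. Work on private prediction [Dwork and Feldman, 2018; Naor et al., 2023; Yan, 2026] handles many queries, but it preserves classification accuracy and not the law of a given randomized predictor.

**Private release of models.** Output perturbation is due to Chaudhuri et al. [2011], and Jain and Thakurta [2014] showed that its error for linear models can be independent of the dimension. Chowdhury et al. [2024] and Cho and Sun [2026] release private reward models for RLHF, with an error term caused by privacy. Our release is also an output perturbation. The new feature is a noise law and a decoder that cancel exactly. Factorization norms govern unbiased private *mean* estimation [Nikolov and Tang, 2024], and Theorem 4 is an analogue for policies.

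**Debiasing and exact sampling.** Calmon et al. [2025] debias functions of a statistic with Laplace noise by using $f-b^2f''$; see also Hillebrand et al. [2026]. Our Lemma 3 iterates a multivariate form of their identity. Debiased probabilities can be negative, and our task is to keep them nonnegative for every dimension and action set. For two actions, one could use the fact that the logistic law is a Gaussian scale mixture [Stefanski, 1991]. Dughmi et al. [2017] sample a softmax exactly from noisy values, using fresh observations for each sample. Nacu and Peres [2005] showed that fast Bernoulli factories exist exactly for analytic functions, and Theorem 3 is a counterpart for privacy.

## 3 Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm, $\nabla^2$ for the Laplacian and $\mathbb I[\cdot]$ for an indicator. The vector $Z$ is always standard Gaussian.

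### 3.1 Bandits and RLHF with KL-regularization

A *query* $Q=(\mathcal A,\pi_0,\phi)$ consists of a finite action set, a reference distribution on it, and features $\phi(a)\in\mathbb R^d$ with $\|\phi(a)\|\le1$. Each context or prompt defines a query. For a reward $r$ and $\eta>0$, the regularized objective is $J(\pi)=\mathbb E_{a\sim\pi}r(a)-\eta D_{KL}(\pi\|\pi_0)$. Its maximizer for the reward $\langle\theta,\phi(\cdot)\rangle$ is
$$\pi_\theta(a\mid Q)\propto\pi_0(a)\exp\big(\langle\theta,\phi(a)\rangle/\eta\big).$$
We omit $Q$ when it is fixed. A public pessimism penalty can be absorbed into $\pi_0$.

The parameter $\theta=\theta(\mathcal D)$ is estimated from data. We assume it has *sensitivity* $\Delta$, meaning $\|\theta(\mathcal D)-\theta(\mathcal D')\|\le\Delta$ for neighboring datasets. By Lemma 1 of Zhang et al. [2025], one sampled action is then $\epsilon_0$-DP with
$$\epsilon_0=2\Delta/\eta.$$

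### 3.2 Private publication

**Definition 1.** A *publication scheme* consists of a release $Y\sim P_\theta$, which does not depend on any query, and a decoder that maps $(Y,Q)$ to a distribution $\hat\pi_Y(\cdot\mid Q)$.

- The scheme is *exact* if $\mathbb E_{Y\sim P_\theta}\,\hat\pi_Y(a\mid Q)=\pi_\theta(a\mid Q)$ for all $\theta\in\mathbb R^d$, $Q$ and $a$. It has *bias* $\beta$ if the two sides always differ by at most $\beta$.
- It is *$(\epsilon,\delta)$-private at sensitivity $\Delta$* if $P_\theta(E)\le e^\epsilon P_{\theta'}(E)+\delta$ for all events $E$ whenever $\|\theta-\theta'\|\le\Delta$.

Releases take values in standard Borel spaces, and all maps are jointly measurable.

For a private scheme, the published object $Y$ is $(\epsilon,\delta)$-DP in the dataset. By post-processing, so are the answers to any number of adaptively chosen queries. Exactness means that a user whose query is independent of $Y$ receives an action with the original law.

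## 4 Private publication through KL-regularization

The key idea is that a KL-regularized policy extends to a harmonic function of one extra variable. The extension remains a probability vector on a slab whose width depends neither on the dimension nor on the query. Stopping a Brownian motion at the boundary of this slab then adds noise without changing any expectation.

For actions $a_1,a_2,\dots$, define
$$w_n=\frac12\Big(\frac1n\sum_{i=1}^n\phi(a_i)-\phi(a_{n+1})\Big),\qquad \kappa_k=\prod_{j=1}^k\langle w_{2j-1},w_{2j}\rangle .$$
Then $\|w_n\|\le1$ and $|\kappa_k|\le1$, and $\kappa_k$ depends only on $a_1,\dots,a_{2k+1}$. Let $\mathbb E_y$ denote expectation over i.i.d. actions from $\pi_y$. Replacing $\theta$ by $2\theta/\eta$ reduces any problem to $\eta=2$ and $\Delta=\epsilon_0$.

**Lemma 1.** *Let $\eta=2$ and fix any query. For each action $a$, the function*
$$U_a(y,z)=\pi_y(a)+\sum_{k\ge1}(-z^2)^k\,\mathbb E_y\big[\mathbb I[a_1=a]\,\kappa_k\big]$$
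*is harmonic on $\mathbb R^d\times(-1,1)$. If $z^2\le1/2$, then $|U_a(y,z)-\pi_y(a)|\le2z^2\pi_y(a)$, and $(U_a(y,z))_a$ is a probability vector.*

The proof is in Appendix A.

### 4.1 Exact publication for bandits and RLHF

Fix a noise level $q\in(0,1/2]$.

> **Release.** Draw $S$ from the law of the exit time of a standard Brownian motion from $(-1,1)$, independently of $Z$. Publish $Y=\theta+\frac\eta2\sqrt{qS}\,Z$.
>
> **Decoder.** Draw $K\ge1$ with $\Pr[K=k]=2^{-k}$. Draw $a_1,\dots,a_{2K+1}$ i.i.d. from $\pi_Y(\cdot\mid Q)$. Return $a_1$ with probability $\frac12\big(1+(-2q)^K\kappa_K\big)$, and return $a_2$ otherwise.

**Theorem 1.** *Let $\epsilon_q=\epsilon_0/\sqrt{2q}$, so that $\epsilon_q=\epsilon_0$ for $q=1/2$. In every dimension, the scheme has the following properties.*

1. *It is exact.*
2. *If $0<\delta\le\epsilon_q\le1$, it is $(\epsilon,\delta)$-private at sensitivity $\Delta$ with $\epsilon=4\epsilon_q\log(4\epsilon_q/\delta)$.*
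3. *For every query and every true reward, $\mathbb E\,J(\hat\pi_Y)\ge J(\pi_\theta)-5\eta q$.*

**Proof outline.** The decoder samples from $U(Y,\sqrt q)$, so exactness follows from Lemma 1 and optional stopping. Given $S$, the release is a Gaussian mechanism, and $1/S$ has an exponential tail. Details are in Appendix B.

**Comparison with composition.** For $q=1/2$, publication costs about what advanced composition charges for $8\log(1/\delta)$ independent actions. For example, $\epsilon_0=0.01$ and $\delta=10^{-6}$ give $\epsilon<0.43$ for unlimited use. Gaussian noise of fixed variance cannot be decoded exactly: a Gaussian convolution of a bounded function is entire, while the sigmoid has poles.

**What is preserved.** Expected reward is unchanged for every true reward function, even if the linear model is misspecified. The probability of any fixed set of responses is also unchanged. Different users' actions are correlated through $Y$, however, and a realized $\hat\pi_Y$ is not $\pi_\theta$. Since $J$ is concave, it does lose something when evaluated on the realized policy. Part 3 bounds this loss.

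We now specialize to the estimators of Zhang et al. [2025]. Rewards lie in $[0,R]$, and $N(a)$ counts the pulls of arm $a$. We write $\lambda_{\min}$ for the least eigenvalue of $\lambda I+\sum_i\phi_i\phi_i^\top$, where $\phi_i$ is the feature of record $i$ (the feature difference, in RLHF).

**Corollary 1.** *Theorem 1 applies with the following sensitivities.*

| Policy | Neighbors differ in | $\Delta$ |
|---|---|---|
| Multi-armed bandit, empirical means with pessimism | one reward | $R/\min_aN(a)$ |
| Linear bandit, ridge regression with pessimism | one reward | $R/\lambda_{\min}$ |
| RLHF, Bradley–Terry MLE on the ball of radius $B$, with pessimism | one label | $2(2+e^{2B}+e^{-2B})/(\lambda_{\min}-\lambda)$ |
| RLHF, MLE with ridge term $\frac\lambda2\lVert\theta\rVert^2$, no pessimism | one whole record | $4/\lambda$ |

The last row needs no coverage assumption.

### 4.2 The optimal privacy of publication

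By definition, DP limits first differences of expectations. The next lemma shows that it limits higher derivatives too, once a single release must serve every direction.

**Lemma 2.** *Let $(P_\theta)_{\theta\in\mathbb R^d}$ be $(\epsilon,\delta)$-private at sensitivity $\Delta$. Suppose that $f:\mathbb R\to[0,1]$ and a measurable $g$ with values in $[0,1]$ satisfy*
$$\big|\mathbb E_{Y\sim P_\theta}\,g(Y,u,b)-f(b+\langle u,\theta\rangle)\big|\le\beta$$
*for all $\theta$, all unit vectors $u$ and all $b\in\mathbb R$. Let $k,m\ge1$ be integers with $2k+1\le d$. Then there is a $C^k$ function $\tilde f:\mathbb R\to[0,1]$ with*
$$\|f-\tilde f\|_\infty\le\beta+me^{m\epsilon}\delta,\qquad\|\tilde f^{(k)}\|_\infty\le e^{m\epsilon/2}\Big(\frac{2k}{m\Delta}\Big)^k .$$

Let $\epsilon^*(d,\delta)$ be the infimum of $\epsilon$ over exact schemes that are $(\epsilon,\delta)$-private at sensitivity $\Delta$.

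**Theorem 2.** *Let $d\ge3$, $\epsilon_0\le1$ and $0\le\delta\le e^{-13}\epsilon_0$. For an absolute constant $c>0$,*
$$c\,\epsilon_0\min\Big\{d,\ \log\frac{\epsilon_0}\delta\Big\}\ \le\ \epsilon^*(d,\delta)\ \le\ \epsilon_0\min\Big\{d+2,\ 4\log\frac{4\epsilon_0}\delta\Big\}.$$
*The lower bound uses only two-action queries. For schemes with bias $\beta\le e^{-5}$, it holds with $\log(1/\beta)$ included in the minimum.*

**Proof outline.** For Lemma 2, draw $\theta$ uniformly from a ball. Privacy bounds its posterior density, and a random one-dimensional projection of a bounded density in dimension $2k+1$ has $k$ derivatives. The function $f$ is a mixture of convolutions with these projections. Theorem 2 compares the resulting bound with the Fourier decay of the sigmoid. The upper bound $(d+2)\epsilon_0$ uses a second scheme. See Appendices C and D.

**Pure and approximate DP.** One action enjoys pure DP at no cost in the dimension. Pure DP for the whole policy costs a factor of order $d$, and allowing $\delta>0$ replaces that factor by a logarithm.

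### 4.3 Regularizers and privacy notions

A strictly convex regularizer $\Omega$ defines a *choice rule* $F(r)=\arg\max_\pi\{\langle\pi,r\rangle-\Omega(\pi)\}$. We allow any map $F$ from $\mathbb R^{\mathcal A}$ to distributions on $\mathcal A$. A query is now an offset $b\in\mathbb R^{\mathcal A}$ together with features $\phi$, and its policy is $F(b+\langle\theta,\phi(\cdot)\rangle)$. Definition 1 applies unchanged. Write $\partial_v$ for the derivative in direction $v$.

**Theorem 3.** *Let $s\ge1/2$ and $L>0$. There are constants $c_s,C_s>0$, depending only on $s$, for which the following hold. Derivative bounds range over all $j\ge1$, $a$, $r$ and $\|v\|_\infty\le1$.*

1. *Suppose $F$ is smooth and $|\partial_v^jF_a(r)|\le L^j(j!)^sF_a(r)$. Then for all $d$, $0<\epsilon\le1$ and $0<\delta\le1/e$, it has an exact scheme that is $(\epsilon,\delta)$-private at sensitivity $c_s\epsilon/(L\log^s(1/\delta))$.*
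2. *Suppose that for all $d$ and $0<\delta\le1/e$, $F$ has an exact scheme that is $(1,\delta)$-private at sensitivity $1/(L\log^s(1/\delta))$. Then $F$ is smooth and $|\partial_v^jF_a(r)|\le(C_sL)^j(j!)^s$.*

The two derivative conditions differ only by the factor $F_a(r)$. They are equivalent, up to the value of $L$, when the probabilities are bounded away from zero, as they are under uniform exploration. For such rules, the rate $\log(1/\delta)$ is available exactly when the rule is uniformly analytic. The Gaussian rate $\sqrt{\log(1/\delta)}$ requires an entire function. A single kink rules out every such rate.

**Corollary 2.** *Suppose that along some line, $f(t)=F_a(r+tv)$ equals a polynomial of degree at most $j$, plus $c_0\max\{t,0\}^j+O(|t|^{j+1})$, with $j\ge1$ and $c_0\neq0$. If $d\ge2j+3$, every exact scheme that is $(1,\delta)$-private at sensitivity $\Delta$ has $\delta=\Omega(\Delta^{j(j+1)})$ as $\Delta\to0$.*

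On two actions, $\chi^2$-regularization gives a clipped linear curve, so $j=1$. Permute-and-flip [McKenna and Sheldon, 2020] gives the Laplace distribution function, so $j=2$. For $\Delta\asymp1/n$ and fixed regularization strength, these rules need $\delta=\Omega(n^{-2})$ and $\delta=\Omega(n^{-6})$ respectively. KL-regularization achieves $\delta=e^{-\Omega(n)}$. The proofs are in Appendix E.

### 4.4 Nonlinear reward models

Let $\mathcal Z$ be a finite set of prompt–response pairs. Let $\mathcal V\subset\mathbb R^{\mathcal Z}$ be a finite symmetric set containing the changes that one person can cause in an arbitrary reward model.

A scheme now takes a reward $r\in\operatorname{span}\mathcal V$ as input, and two rewards are neighbors if their difference lies in $\mathcal V$. A query is any reference distribution on $\mathcal Z$, with policy proportional to $\pi_0e^{r/\eta}$. Let $\chi^*$ be the infimum, over exact schemes, of the supremum of $\sqrt{\chi^2(P_r\|P_{r'})}$ over neighbors. This is a reparametrization of Rényi DP of order two.

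Let $\gamma$ be the least number for which there are vectors in a Hilbert space with $\|\theta_v\|\le\gamma$, $\|\phi(z)\|\le1$ and
$$v(z)-v(z')=\langle\theta_v,\phi(z)-\phi(z')\rangle\qquad\text{for all }v\in\mathcal V,\ z,z'\in\mathcal Z.$$

**Theorem 4.** *If $\gamma\le\eta/8$, then $\tanh(\gamma/2\eta)\le\chi^*\le5\gamma/\eta$.*

The Euclidean structure in Theorem 1 is therefore necessary. If all that is known about a reward model is $\mathcal V$, it can be published cheaply only when it is a linear model of small sensitivity in some feature space. The proof is in Appendix F.

### 4.5 Extensions

**Multi-turn interaction.** Publish $H$ independent releases with $q=1/2$, and answer turn $h$ of every conversation from release $h$.

**Proposition 1.** *Suppose a user chooses each query from her own earlier responses and independent randomness. Then her $H$-turn conversation has exactly its non-private law. For $\epsilon_0\le1$, the joint release is $(\epsilon,\delta)$-private with*
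$$\epsilon=4H\epsilon_0^2+4\epsilon_0\sqrt{H\log(1/\delta)}+4\epsilon_0\log(1/\delta).$$

For $H\ge\log(1/\delta)$, this is within a constant factor of the advanced composition bound for a *single* conversation.

**Online learning.** Exponential weights plays $\pi_{\theta_t}$ in round $t$, where $\theta_t=\sum_{i<t}g_i$. Suppose that $g_1,\dots,g_T$ are fixed in advance and that one person changes one $g_i$ by at most $\Delta$. Let $\ell=\lfloor\log_2T\rfloor+1$.

**Proposition 2.** *If $0<\delta\le\ell\epsilon_0\le1$, all $T$ policies can be published online and exactly, with $\epsilon=4\ell\epsilon_0\log(4\ell\epsilon_0/\delta)$. The expected unregularized regret equals that of the non-private algorithm.*

For constant $\Delta$ and $\eta\asymp\sqrt T$, this gives $\epsilon=\tilde O(T^{-1/2})$, whereas composition over independent samples gives $\tilde O(1)$. Both propositions are proved in Appendix G.

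**Large response spaces.** Exact sampling from $\pi_Y$ may be expensive. Softmax best-of-$N$ avoids this by drawing $N$ candidates from the reference model and applying a softmax to them. The candidate list is itself a query with uniform $\pi_0$. Theorem 1 therefore publishes this procedure exactly, with no further calls to the reference model.

## 5 Conclusion

The randomness of a KL-regularized policy suffices to protect the entire policy while leaving each user's action distribution unchanged. We determined the cost up to constants and related it to the smoothness of the regularizer and the geometry of the reward model. Three questions remain open: the sharp constant in Theorem 2, the gap in Theorem 3 for rules with vanishing probabilities, and the cost of pessimism penalties that depend on private contexts.

## A Proof of Lemma 1

We differentiate Gibbs averages by adding independent samples, as is customary for spin glasses [Talagrand, 2011]. Since $\eta=2$, we have $\nabla_y\log\pi_y(a)=\frac12(\phi(a)-\mathbb E_y\phi)$. Hence, for any function $h$ of $a_1,\dots,a_n$,
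$$\nabla_y\mathbb E_y[h]=\mathbb E_y\Big[h\sum_{i=1}^n\tfrac12\big(\phi(a_i)-\phi(a_{n+1})\big)\Big]=n\,\mathbb E_y[h\,w_n].\tag{1}$$
Each coordinate of $hw_n$ is a function of $n+1$ actions. Applying (1) again and summing over coordinates gives
$$\nabla^2\mathbb E_y[h]=n(n+1)\,\mathbb E_y[h\langle w_n,w_{n+1}\rangle].$$
Start from $h=\mathbb I[a_1=a]$ and iterate with $n=1,3,\dots,2k-1$. This yields
$$(\nabla^2)^k\pi_y(a)=(2k)!\,\mathbb E_y\big[\mathbb I[a_1=a]\kappa_k\big],\qquad|(\nabla^2)^k\pi_y(a)|\le(2k)!\,\pi_y(a).\tag{2}$$
Consequently,
$$U_a(y,z)=\sum_{k\ge0}\frac{(-1)^kz^{2k}}{(2k)!}(\nabla^2)^k\pi_y(a).$$
By (1), every partial derivative of order $j$ of $(\nabla^2)^k\pi_y(a)$ is bounded by $(2k+j)!$. The series and its derivatives therefore converge uniformly on $|z|\le z_0$ for each $z_0<1$. Termwise differentiation gives $\partial_z^2U_a=-\nabla_y^2U_a$, so $U_a$ is harmonic.

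For $z^2\le1/2$, the bound in (2) gives
$$|U_a-\pi_y(a)|\le\frac{z^2}{1-z^2}\,\pi_y(a)\le2z^2\pi_y(a),$$
so $U_a\ge0$. Exchanging $a_1$ and $a_2$ negates $w_1$ and fixes every other $w_n$, so it negates $\kappa_k$. Thus $\mathbb E_y\kappa_k=0$ and $\sum_aU_a=1$. ∎

## B Proof of Theorem 1

Rescale so that $\eta=2$ and $\Delta=\epsilon_0$. Then $Y=\theta+\sqrt{qS}\,Z$.

**Law of the decoder.** Given $Y=y$, the decoder returns $a$ with probability
$$\pi_y(a)+\sum_{k\ge1}2^{-k}(-2q)^k\cdot\tfrac12\,\mathbb E_y\big[(\mathbb I[a_1=a]-\mathbb I[a_2=a])\kappa_k\big].$$
By the antisymmetry of $\kappa_k$ in $(a_1,a_2)$, this equals $U_a(y,\sqrt q)$.

**Exactness.** Let $(W_t,W'_t)$ be a standard Brownian motion in $\mathbb R^d\times\mathbb R$, and let $\tau$ be the first time that $|W'_t|=\sqrt q$. Then $\tau$ has the law of $qS$ and is independent of $W$, so $\theta+W_\tau$ has the law of $Y$. By Lemma 1, $U_a(\theta+W_{t\wedge\tau},W'_{t\wedge\tau})$ is a bounded martingale. Since $U_a$ is even in $z$, optional stopping gives
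$$\pi_\theta(a)=U_a(\theta,0)=\mathbb E\,U_a(Y,\sqrt q).$$

**Privacy.** It suffices to prove privacy of the pair $(Y,S)$. Let $\Lambda$ be its log-likelihood ratio between $\theta$ and $\theta'$, evaluated under $\theta$. Given $S$, the variable $\Lambda$ is Gaussian with mean $\mu^2/2$ and variance $\mu^2$, where $\mu^2=\|\theta-\theta'\|^2/(qS)\le2\epsilon_q^2/S$. For $\alpha>0$, it follows that
$$\mathbb E[e^{\alpha\Lambda}\mid S]\le e^{x/(2S)},\qquad x:=2\alpha(\alpha+1)\epsilon_q^2 .$$
Write $S=\min\{T_+,T_-\}$, where $T_\pm$ are the hitting times of $\pm1$. By the reflection principle, each $1/T_\pm$ is distributed as the square of a standard Gaussian. Also $e^{x/(2S)}\le e^{x/(2T_+)}+e^{x/(2T_-)}-1$. For $x<1$ we obtain
$$\mathbb E\,e^{\alpha\Lambda}\le\frac2{\sqrt{1-x}}-1\le\frac1{1-x}.\tag{3}$$
If $\epsilon_q\le1$ and $\alpha\le1/(4\epsilon_q)$, then $x\le5/8$, and the right side of (3) is less than $e$. Take $\alpha=1/(4\epsilon_q)$ and use $(1-e^{-t})_+\le t_+\le e^{\alpha t}/(e\alpha)$. For every event $E$,
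$$P_\theta(E)-e^\epsilon P_{\theta'}(E)\le\mathbb E(1-e^{\epsilon-\Lambda})_+\le4\epsilon_qe^{-\epsilon/(4\epsilon_q)}=\delta.$$

**The regularized objective.** The function $\pi\mapsto J(\pi)+\eta D_{KL}(\pi\|\pi_\theta)$ is linear. Exactness therefore gives
$$\mathbb E J(\hat\pi_Y)=J(\pi_\theta)-\eta\,\mathbb E D_{KL}(\hat\pi_Y\|\pi_\theta),$$
and it remains to bound the last expectation by $5q$.

Let $m(y)=\frac12\mathbb E_y\phi$. Its divergence is $\frac14\operatorname{tr}\operatorname{Cov}_{\pi_y}(\phi)\le\frac14$. The symmetrized KL divergence between $\pi_Y$ and $\pi_\theta$ equals $\langle Y-\theta,m(Y)-m(\theta)\rangle$. Gaussian integration by parts given $S$, together with $\mathbb ES=1$, yields $\mathbb ED_{KL}(\pi_Y\|\pi_\theta)\le q/4$.

On the support of $\pi_0$, put $g=\hat\pi_Y/\pi_Y$ and $h=\pi_Y/\pi_\theta$. Lemma 1 gives $|g-1|\le2q$. The function $\xi(t)=t\log t-t+1$ satisfies $0\le\xi(t)\le(t-1)^2$ and
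$$\xi(gh)=g\,\xi(h)+h\,\xi(g)+(g-1)(h-1).$$
Average this identity under $\pi_\theta$, and use $\mathbb E_{\pi_Y}[g-1]=0$. We get
$$D_{KL}(\hat\pi_Y\|\pi_\theta)\le2D_{KL}(\pi_Y\|\pi_\theta)+4q^2+2q,$$
whose expectation is at most $5q$. ∎

### B.1 Proof of Corollary 1

In the first three rows, the penalty depends only on fields that neighbors share, so it can be absorbed into $\pi_0$.

For multi-armed bandits, take one-hot features. Changing a reward moves one coordinate by at most $R/N(a)$. For ridge regression, it moves $\theta$ by at most $R\,\|(\lambda I+\sum_j\phi_j\phi_j^\top)^{-1}\phi_i\|\le R/\lambda_{\min}$.

For the last two rows, consider two $\mu$-strongly convex functions on a convex set whose difference is $G$-Lipschitz. Adding their optimality inequalities gives $\mu\|\theta-\theta'\|^2\le G\|\theta-\theta'\|$, so their minimizers are within $G/\mu$.

Flipping a label changes the negative log-likelihood by $\pm\langle\theta,\phi_i\rangle$, so $G=2$. On the ball of radius $B$, its Hessian is at least $(\lambda_{\min}-\lambda)/(2+e^{2B}+e^{-2B})$ times the identity. In the last row each loss is $2$-Lipschitz, so $G=4$ and $\mu=\lambda$. ∎

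## C Proof of Lemma 2

In Appendices C and D, an unadorned $\pi$ is the circle constant. Restrict $\theta$ and $u$ to a subspace of dimension $n=2k+1$. Put $R_0=m\Delta$ and $M=e^{m\epsilon}$. The unit ball of this subspace has volume $V=2(2\pi)^k/(2k+1)!!$.

**Truncating the likelihood ratio.** For $\|\theta\|\le R_0$, applying privacy $m$ times gives $P_\theta(E)\le MP_0(E)+mM\delta$. Let $l_\theta(y)$ be the minimum of $M$ and a jointly measurable density, with respect to $P_0$, of the absolutely continuous part of $P_\theta$.

The measure $P_\theta-l_\theta P_0$ is nonnegative. Its mass is $P_\theta(E)-MP_0(E)$, where $E$ is the set on which the density exceeds $M$, together with a $P_0$-null set carrying the singular part. This mass is at most $mM\delta$.

Set $\rho_y(\theta)=l_\theta(y)\,\mathbb I[\|\theta\|\le R_0]/(VR_0^n)$. With $y\sim P_0$ and $u$ uniform on the sphere, define
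$$\tilde f(t)=\mathbb E_{y,u}\int g\big(y,u,t-\langle u,\theta\rangle\big)\,\rho_y(\theta)\,d\theta.$$
Then $0\le\tilde f\le1$. For each $(\theta,u)$, the hypothesis with $b=t-\langle u,\theta\rangle$ says that the $P_\theta$-mean of $g$ is within $\beta$ of $f(t)$. Replacing $P_\theta$ by $l_\theta P_0$ changes that mean by at most $mM\delta$. Averaging over $(\theta,u)$ proves the first bound.

**Smoothing by projection.** Let $\rho_{y,u}(s)$ be the integral of $\rho_y$ over the hyperplane $\langle u,\theta\rangle=s$. It is supported on $[-R_0,R_0]$, and
$$\tilde f=\mathbb E_{y,u}\big[g(y,u,\cdot)*\rho_{y,u}\big].$$
We use the classical $L^2$ identity for the Radon transform [Natterer, 1986], which we derive. The Fourier transform of $\rho_{y,u}$ at $\omega$ is $\hat\rho_y(\omega u)$. Since $2k=n-1$, Plancherel's theorem and polar coordinates give
$$\mathbb E_u\|\rho_{y,u}^{(k)}\|_2^2=\frac1{2\pi}\,\mathbb E_u\int_{\mathbb R}\omega^{2k}|\hat\rho_y(\omega u)|^2\,d\omega=\frac{(2\pi)^n}{\pi nV}\|\rho_y\|_2^2 .$$
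We have $\rho_y\le M/(VR_0^n)$ and $\mathbb E_{y}\int\rho_y\le1$, so $\mathbb E_{y}\|\rho_y\|_2^2\le M/(VR_0^n)$. By Cauchy–Schwarz,
$$\big(\mathbb E_{y,u}\|\rho_{y,u}^{(k)}\|_1\big)^2\le2R_0\cdot\frac{(2\pi)^nM}{\pi nV^2R_0^n}=\frac{M(2k+1)\big((2k-1)!!\big)^2}{R_0^{2k}}\le M\Big(\frac{2k}{R_0}\Big)^{2k}.$$
The last step uses $(2k-1)!!\le k^k$ and $2k+1\le4^k$.

**Completing the proof.** Compact support gives $\|\rho_{y,u}^{(j)}\|_1\le(2R_0)^{k-j}\|\rho_{y,u}^{(k)}\|_1$ for $j\le k$. Hence almost every $g*\rho_{y,u}$ is $C^k$, with $j$-th derivative bounded by $\|\rho_{y,u}^{(j)}\|_1$. These bounds are integrable in $(y,u)$, so we may differentiate under the expectation. This proves the second bound. ∎

Write $D_hf(t)=f(t+h)-f(t)$. Splitting $f=\tilde f+(f-\tilde f)$ shows that, for every $h>0$,
$$\|D_h^kf\|_\infty\le e^{m\epsilon/2}\Big(\frac{2kh}{m\Delta}\Big)^k+2^k\big(\beta+me^{m\epsilon}\delta\big).\tag{4}$$

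## D Proof of Theorem 2

We first give the second scheme, which is also used for Theorem 3.

**Lemma 3.** *Let $p\ge1$ be an integer and $t>0$. Let $Y=\theta+\sqrt G\,Z$, where $G$ is an independent gamma variable with shape $p$ and scale $2t$.*

- *(a) Let $(f_a(y))_a$ be a probability vector for each $y$, with bounded derivatives of all orders. Suppose $|(\nabla^2)^kf_a|\le A_kf_a$ and $\sum_{k=1}^p\binom pkt^kA_k\le1$. Then $\big((1-t\nabla^2)^pf_a(Y)\big)_a$ is a probability vector with mean $(f_a(\theta))_a$.*
- *(b) If $d\le2p-1$, the release is $(\Delta/\sqrt t,0)$-private at sensitivity $\Delta$.*
- *(c) If $p\ge\log(2/\delta)$ and $\epsilon\le1$, it is $(\epsilon,\delta)$-private at sensitivity $\epsilon\sqrt t/8$ in every dimension.*

*Proof.* (a) The binomial expansion gives nonnegativity. The entries sum to one because $\nabla^2\sum_af_a=0$.

For smooth $h$ with bounded derivatives, let $\psi(s)=\mathbb Eh(\theta+\sqrt s\,Z)$, so that $\psi'(s)=\frac12\mathbb E\nabla^2h(\theta+\sqrt s\,Z)$. If $p=1$, integration by parts gives $\mathbb E\psi(G)=\psi(0)+2t\,\mathbb E\psi'(G)$. This says that $\mathbb E[(1-t\nabla^2)h(Y)]=h(\theta)$. For general $p$, the noise is a sum of $p$ independent copies of the $p=1$ noise, and we apply this identity $p$ times.

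(b) The noise has characteristic function $(1+t\|\omega\|^2)^{-p}$. In dimension $2p-1$, this is the Fourier transform of the density proportional to $e^{-\|z\|/\sqrt t}$, so the triangle inequality gives the claim. For smaller $d$, pad $\theta$ with zeros and discard the extra output coordinates.

(c) We have $\Pr[G<2tp/e^2]\le(p/e^2)^p/p!\le e^{-p}\le\delta/2$. Off this event, $\sqrt G\ge2\sqrt p\,\Delta/(\epsilon/2)$ for $\Delta=\epsilon\sqrt t/8$.

Gaussian noise with standard deviation at least $c\Delta/\epsilon'$ is $(\epsilon',\delta')$-DP when $\epsilon'<1$ and $c^2>2\log(1.25/\delta')$ [Dwork and Roth, 2014, Theorem A.1]. Apply this with $(\epsilon',\delta')=(\epsilon/2,\delta/2)$ and $c=2\sqrt p$, and average over $G$. ∎

For the rest of the proof, take $\eta=2$ and $\Delta=\epsilon_0$.

**Upper bound.** Theorem 1 with $q=1/2$ gives the logarithmic term. For the other term, take $p=\lceil(d+1)/2\rceil$ and $t=1/(4p^2)$. By (2), we may use $A_k=(2k)!$. For $k\le p$,
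$$\binom pkt^k(2k)!\le(2kpt)^k\le2^{-k}.$$
Lemma 3(a) and (b) give an exact scheme with $\delta=0$ and $\epsilon=2p\epsilon_0\le(d+2)\epsilon_0$.

**Differences of the sigmoid.** Consider two actions with features $\pm u$ and reference odds $e^b$. The first is chosen with probability $f(b+\langle u,\theta\rangle)$, where $f(t)=1/(1+e^{-t})$. Thus Lemma 2 applies to every scheme with bias $\beta$.

Fix $k\ge1$, and let $h=\pi^2/k$ and $\Psi=D_h^kf$. The logistic density $f'$ has Fourier transform $\pi\omega/\sinh(\pi\omega)$. Therefore, for $\omega>0$,
$$|\hat\Psi(\omega)|=|e^{i\omega h}-1|^k\,\frac{\pi}{\sinh(\pi\omega)}.$$
Taking $\omega=k/\pi$ gives $\|\Psi\|_1\ge2^k\cdot2\pi e^{-k}$.

Since $f(t)\le e^t$, $1-f(t)\le e^{-t}$ and $kh<10$, we have $|\Psi(t)|\le2^ke^{10-|t|}$. The region $|t|>k+10$ thus contributes at most $2^k\cdot2e^{-k}$ to $\|\Psi\|_1$. The remaining interval has length at most $22k$, so
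$$\|\Psi\|_\infty\ge\frac{2^k(2\pi-2)e^{-k}}{22k}\ge2^ke^{-3k}.$$

**Completing the proof.** Choose
$$k=\min\Big\{\Big\lfloor\frac{d-1}2\Big\rfloor,\Big\lfloor\frac{\log(\epsilon_0/\delta)}{13}\Big\rfloor,\Big\lfloor\frac{\log(1/\beta)}5\Big\rfloor\Big\}\ge1,\qquad m=\Big\lceil\frac{1500}{\epsilon_0}\Big\rceil\le\frac{1501}{\epsilon_0}.$$
Then $\pi^2/(m\epsilon_0)\le e^{-5}$, $m\delta\le e^{-5k}$ and $\beta\le e^{-5k}$. Dividing (4) by $2^k$ gives $e^{-3k}\le3e^{m\epsilon-5k}$. Hence $m\epsilon\ge2k-\log3\ge k/2$, and so $\epsilon\ge k\epsilon_0/3002$. ∎

## E Proof of Theorem 3

We use three classical inequalities.

- **Grothendieck's inequality** (dual form; see Krivine [1979] for a constant below 2). Every Gram matrix of vectors of norm at most one equals $2\,\mathbb E[vv'^\top]$ for some random vectors $v,v'$ with entries in $[-1,1]$.
- **Polarization.** The norm of a symmetric $j$-linear form on a real normed space is at most $j^j/j!\le e^j$ times the norm of its restriction to the diagonal.
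- **Kolmogorov's inequality** [Kolmogorov, 1949]. For bounded $h\in C^k(\mathbb R)$ and $0\le j\le k$, we have $\|h^{(j)}\|_\infty\le2\|h\|_\infty^{1-j/k}\|h^{(k)}\|_\infty^{j/k}$.

**Sufficiency.** Let $f_a(y)=F_a(b+\langle y,\phi(\cdot)\rangle)$. By polarization, its derivatives of every order are bounded. The Laplacian in $y$ acts on $F_a$ as
$$\sum_{a',a''}\langle\phi(a'),\phi(a'')\rangle\,\partial_{a'}\partial_{a''}=2\,\mathbb E[\partial_v\partial_{v'}].$$
Using $k$ independent copies of $(v,v')$ and then polarization gives
$$|(\nabla^2)^kf_a|\le A_kf_a,\qquad A_k=(2e^2L^2)^k\big((2k)!\big)^s.$$
Take $p=\lceil\log(2/\delta)\rceil\le3\log(1/\delta)$ and $t=(4e^24^sL^2p^{2s})^{-1}$. For $k\le p$, we have $\binom pk\le p^k/k!$, $(2k)!\le4^k(k!)^2$ and $(k!)^{2s-1}\le p^{k(2s-1)}$. Together these give $\binom pkt^kA_k\le2^{-k}$. Lemma 3(a) and (c) prove part 1.

**Necessity.** Fix $a,r,v$ and let $f(t)=F_a(r+tv)$. The query with offset $r+bv$ and features $\phi(a')=v(a')u$ selects $a$ with probability $f(b+\langle u,\theta\rangle)$.

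For each $k\ge1$, apply Lemma 2 with $d=2k+1$, $\epsilon=1$, $m=k$ and $\delta=e^{-4k}$. We obtain $C^k$ functions $f_k:\mathbb R\to[0,1]$ with
$$\|f-f_k\|_\infty\le e^{-2k},\qquad\|f_k^{(k)}\|_\infty\le M_k^k,\qquad M_k:=4L(4k)^s.$$
Kolmogorov's inequality gives $\|f_k^{(j)}\|_\infty\le2M_k^j$ for $j\le k$. Hence $h_k=f_{k+1}-f_k$ satisfies $\|h_k\|_\infty\le2e^{-2k}$ and $\|h_k^{(k)}\|_\infty\le3M_{k+1}^k$. Applying the inequality again gives
$$\|h_k^{(j)}\|_\infty\le6e^{-k}M_{k+1}^j\qquad\text{for }k\ge2j.$$
The series $f=f_{2j}+\sum_{k\ge2j}h_k$ therefore converges in $C^j$, and
$$\|f^{(j)}\|_\infty\le2M_{2j}^j+6(4^{1+s}L)^j\sum_{k\ge1}e^{-k}(k+1)^{sj}\le(C_sL)^j(j!)^s.$$
The last step uses $(k+1)^{sj}\le(2sj)^{sj}e^{(k+1)/2}$ and $j^j\le e^jj!$.

In particular, $F$ is Lipschitz and has bounded pure partial derivatives of all orders. It is then smooth by Sobolev embedding. ∎

### E.1 Proof of Corollary 2

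Rescale $v$ so that $\|v\|_\infty\le1$. Lemma 2 applies to $f$ as above. The operator $D_h^{j+1}$ annihilates the polynomial part, so
$$D_h^{j+1}f(-jh)=c_0h^j+O(h^{j+1}).$$
For small $h$, inequality (4) with $k=j+1$ and $m=1$ gives
$$\tfrac12|c_0|h^j\le C(h/\Delta)^{j+1}+C\delta,$$
where $C$ depends only on $j$. Taking $h=|c_0|\Delta^{j+1}/(4C)$ yields $\delta\ge|c_0|h^j/(4C)$. ∎

## F Proof of Theorem 4

Fix $z_0\in\mathcal Z$.

**Upper bound.** Take a factorization attaining $\gamma$, and project all its vectors onto the span of the differences $\phi(z)-\phi(z_0)$. Each $r\in\operatorname{span}\mathcal V$ has a unique $\theta(r)$ in this finite-dimensional space with
$$r(z)-r(z_0)=\langle\theta(r),\phi(z)-\phi(z_0)\rangle\qquad\text{for all }z.$$
The map $r\mapsto\theta(r)$ is linear, so it has sensitivity $\gamma$. The policy of $r$ is $\pi_{\theta(r)}$.

Use the scheme of Theorem 1 with $q=1/2$. In (3), take $\alpha=1$, so that $x=16\gamma^2/\eta^2\le1/4$. Then
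$$\chi^2(P_r\|P_{r'})\le\mathbb Ee^\Lambda-1\le\frac{x}{1-x}\le\frac{25\gamma^2}{\eta^2}.$$

**Lower bound.** Suppose an exact scheme has $\sqrt{\chi^2(P_r\|P_{r'})}\le\chi$ for all neighbors, where $0<\chi<1$. For $z\ne z_0$, use the query that is uniform on $\{z,z_0\}$, and let $h_z(Y)=2\hat\pi_Y(z)-1$. Set $h_{z_0}=0$ and $l_v=dP_v/dP_0-1$.

In $L^2(P_0)$ we have $\|h_z\|\le1$ and $\|l_v\|\le\chi$. Exactness at $r=v$ and at $r=0$ gives
$$\langle l_v,h_z\rangle=\tanh\frac{v(z)-v(z_0)}{2\eta}.$$
We invert the hyperbolic tangent by the tensor-power construction of Krivine [1979]. With direct sums over odd $j\ge1$, define
$$\theta'_v=\bigoplus_j(j\chi^j)^{-1/2}\,l_v^{\otimes j},\qquad\phi'(z)=\bigoplus_j(\chi^j/j)^{1/2}\,h_z^{\otimes j}.$$
Both vectors have squared norm at most $\sum_{j\text{ odd}}\chi^j/j=\operatorname{artanh}\chi$. Their inner product is
$$\operatorname{artanh}\langle l_v,h_z\rangle=\frac{v(z)-v(z_0)}{2\eta}.$$
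Rescaling gives $\gamma\le2\eta\operatorname{artanh}\chi$, that is, $\chi\ge\tanh(\gamma/2\eta)$. For $\chi\ge1$ this inequality is trivial. ∎

## G Proofs of Propositions 1 and 2

**Proposition 1.** The user's history and query at turn $h$ are independent of release $h$. Conditionally on them, exactness gives her response the law $\pi_\theta$. Induction on $h$ proves the first claim.

The privacy losses of the $H$ releases are independent. For $\alpha\le1/(4\epsilon_0)$ we have $x\le5/8$ in (3), so $1/(1-x)\le e^{2x}$. By Markov's inequality, the total loss exceeds
$$4H(\alpha+1)\epsilon_0^2+\frac{\log(1/\delta)}\alpha$$
with probability at most $\delta$. The choice $\alpha=\epsilon_0^{-1}\min\{1/4,\sqrt{\log(1/\delta)/(4H)}\}$ gives the stated bound. ∎

**Proposition 2.** We use the binary tree of Dwork et al. [2010]. Each round lies in at most $\ell$ dyadic blocks contained in $\{1,\dots,T\}$, and each prefix is a disjoint union of at most $\ell$ such blocks. Let $\Theta$ be $\sqrt\ell$ times the concatenation of all block sums of the $g_i$. Its sensitivity is at most $\ell\Delta$.

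In round $t$, give action $a$ the feature that equals $\phi(a)/\sqrt\ell$ on the blocks forming $\{1,\dots,t-1\}$ and is zero elsewhere. This feature has norm at most one, and its inner product with $\Theta$ is $\langle\theta_t,\phi(a)\rangle$.

Apply Theorem 1 to $\Theta$ with $q=1/2$. Draw $S$ once at the start, and publish each noisy block when it is complete. The decoder in round $t$ reads only completed blocks. Each round's action has its non-private law, so the expected regret is unchanged by linearity. ∎
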